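# Optimal Control of Extrapolation Variance Using Randomized Data Augmented Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fitted model should be accurate where it has data, and should not change much from sample to sample where it has none. We determine how far both demands can be met. Consider any nondegenerate class of bounded regression functions, convex or not. At risk $\delta^2$, the smallest extrapolation variance that can be guaranteed is $\sup_{t\ge\delta}t^2\,\mathrm{fat}(t)/(n\delta^2)$, up to logarithmic factors and a constant rescaling of $\delta$. Here $\mathrm{fat}$ is the fat-shattering dimension. The Data Augmented Regression (DAR) of Hooker and Rosset attains this limit when it is run over a sieve with very noisy pseudo-responses and the fits are averaged. Without the noise, DAR can be polynomially worse or have no effect. The proof rests on an inequality, valid for any class and any bounded loss, that converts accuracy at the observed points into stability at the augmenting points. For Hölder classes our bounds match up to constants, except at one critical smoothness, and the extrapolation variance tends to zero polynomially while the minimax rate is kept.

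## 1. Introduction

Given a learning sample $\{x_i,y_i\}_{i=1}^n$, a model class $F$ and a distribution $\mu$ describing where predictions will be needed, Data Augmented Regression (Hooker and Rosset, 2012) with a squared error penalty solves

$$\min_{f\in F}\ \sum_{i=1}^n l(f|x_i,y_i)+\frac{\lambda}{N}\sum_{j=1}^N\big(\tilde y_j-f(\tilde x_j)\big)^2. \tag{1}$$

The $\tilde x_j$ are drawn from $\mu$ and the $\tilde y_j$ from a base model. Hooker and Rosset showed that trees and neural networks give highly variable predictions away from the data. They found empirically that DAR removes much of the variance under $\mu$ at little cost in accuracy. Their theory covers the Monte Carlo error of parametric fits and a nearest neighbor rule. It leaves two questions open:

1. How small can any method make the variance of extrapolation at a given accuracy, when nothing links $\mu$ to the distribution of the data?
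2. Can added data reach that limit, even for nonconvex classes, where the minimizer of (1) may jump between distant models?

We answer both. Up to logarithmic factors, the optimal tradeoff is

$$\text{risk}\times\text{extrapolation variance}\ \approx\ \frac1n\,\sup_{t\ge\sqrt{\text{risk}}}t^2\,\mathrm{fat}(t).$$

Theorem 4.4 is the precise statement. DAR reaches this limit through the randomness of the pseudo-responses, which Hooker and Rosset treat as an approximation error to be removed.

There are three main contributions:

- An inequality bounding the extrapolation variance of averaged DAR by its errors at the observed points. For any class it gives risk × variance of order at most (Gaussian width)$^2/n$ (Section 4.1).
- A lower bound for all estimators, and a version of DAR that nearly matches it for every nondegenerate class (Sections 4.2 and 4.3).
- An estimator that does not know $\mu$ and nearly attains the same variance at every point of feature space (Section 4.4).

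The closest earlier work is Block et al. (2024). They average empirical risk minimizers perturbed by a Gaussian process on unlabeled points, which is our estimator without its quadratic penalty. They prove stability for nonconvex classes by anti-concentration. Their aim is privacy, and their sample complexity is of order $\alpha^{-14}$ at accuracy $\alpha$. Such perturbations come from online learning (Kalai and Vempala, 2005), where the Gaussian gradient formula that we use is standard (Abernethy et al., 2014). Breiman (2000) averaged fits over randomized responses, and Huang et al. (2020) build priors from synthetic data. Our contribution is the variance bound and its optimality.

Bagging and other ensembles give stability without assumptions (Soloff et al., 2024; Barber and Samworth, 2026), but the generic variance bound for subsampling is vacuous at the minimax risk (Section 3.1). Kur et al. (2023) bound the variance of least squares over convex classes on the training distribution. Derumigny and Schmidt-Hieber (2023) prove lower bounds on the bias-variance tradeoff, and Chakraborty et al. (2026) find stability-accuracy tradeoffs, both in specific models. We know of no earlier characterization of the tradeoff studied here.

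## 2. The Randomized DAR Paradigm

Section 2.1 defines the two criteria and the complexity measure that links them. Section 2.2 gives the algorithm, and Section 2.3 discusses its tuning.

### 2.1. Risk and Extrapolation Variance

The functions in $F$ take values in $[-1,1]$. The observations are i.i.d. with $|y|\le2$, feature distribution $P$ and regression function $f^*(x)=E(y|x)$. Write $\|\cdot\|_P$ for the $L^2(P)$ norm. For an estimator $\hat f$, set

$$\mathrm{Risk}(\hat f)=E\|\hat f-f^*\|_P^2,\qquad V_\mu(\hat f)=\int\mathrm{var}\,\hat f(x)\,d\mu(x).$$

Expectations and variances cover the features, the responses and any randomization. Let $\mathcal P(\delta)$ be the set of laws of $(x,y)$ with $\inf_{f\in F}\|f-f^*\|_P\le\delta$. The distribution $P$ is unrestricted and may be singular to $\mu$. The bias under $\mu$ can therefore be impossible to control, and we study the variance.

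The fat-shattering dimension $\mathrm{fat}(t)$ is the largest $d$ for which there are points $x_1,\dots,x_d$ and levels $r_1,\dots,r_d$ with this property: for every $\epsilon\in\{\pm1\}^d$, some $f\in F$ has $\epsilon_j(f(x_j)-r_j)\ge t$ for all $j$. Put

$$S(\delta)=1+\sup_{t\ge\delta}t^2\,\mathrm{fat}(t).$$

We call $F$ *nondegenerate* if, for some points $x,x'$ and some $t_0>0$, the set $\{(f(x),f(x')):f\in F\}$ contains an axis-parallel square of side $2t_0$. This excludes classes such as the constants, in which one value determines all the others. It is used only for a lower bound.

Throughout, $n\ge3$, and $c,C$ denote positive constants, absolute unless stated otherwise. We assume that singletons, suprema and selections are measurable, and that minima are attained.

### 2.2. A Generic Algorithm

Randomized DAR proceeds as follows:

1. Inputs: the sample, $\mu$, a class $G\subseteq F$, a base model $m(x)\in[-1,1]$, an integer $N$, and $\lambda,s>0$.
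2. Draw $\tilde x_1,\dots,\tilde x_N$ from $\mu$ and a standard Gaussian vector $g\in\mathbb R^N$, all independently.
3. Set $\tilde y_j=m(\tilde x_j)+sg_j$, and let $\hat f$ minimize (1) over $G$.
4. Output: $\bar f(x)=E[\hat f(x)\,|\,\text{sample}]$, the average over Step 2.

Three quantities govern its behavior:

$$\tau=\frac{2\lambda s}{\sqrt N},\qquad w=E\sup_{f\in G}\frac1{\sqrt N}\sum_j g_jf(\tilde x_j),\qquad \gamma=E\sup_{f,f'\in G}\Big|\int ff'\,d\mu-\frac1N\sum_j(ff')(\tilde x_j)\Big|.$$

They are the effective noise level, the Gaussian width, and the error from discretizing $\mu$.

### 2.3. Practicalities: Choices of Tuning Parameters

For a target risk of order $r$, Theorem 4.2 prescribes $\lambda=nr/4$ and $\tau=nr/w$. The width $w$ involves no observed data and can be simulated. We take $N$ large enough that $\gamma$ is negligible, and let $s$ grow as $\sqrt N$ to keep $\tau$ fixed. By contrast, increasing $N$ with $s$ fixed sends $\tau$ to zero, as does replacing $\tilde y_j$ by its mean.

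Step 4 can be replaced by an average of $B$ independent fits. This adds at most $1/B$ to the variance. Our risk bounds are unaffected, since they hold for a single fit.

## 3. Examples

### 3.1. Smooth Functions

**Proposition 3.1.** *Let $F$ be the unit Hölder ball of smoothness $\beta$ on $[0,1]^D$, let $\mu$ be uniform, and suppose $p=D/\beta\ne2$. Let $Cn^{-2/(2+p)}\le R\le c$. Among estimators with risk at most $R$ on $\mathcal P(0)$,*

$$\inf_{\hat f}\ \sup_{\mathcal P(0)}V_\mu(\hat f)\ \asymp\ \frac1{nR^{\max(1,\,p/2)}}.$$

*Randomized DAR over a net of $F$ attains this order. The constants depend only on $\beta$ and $D$.*

The proof is in Section 4.2. At the minimax risk $R\asymp n^{-2\beta/(2\beta+D)}$, the optimal variance is

$$n^{-\min(D,\,2\beta)/(2\beta+D)}.$$

This is achieved however little of the cube the data cover.

For comparison, averaging a bounded learner over subsamples of size $M$ guarantees variance of order $M/n$, with the risk of a sample of size $M$. Here that gives $1/(nR^{1+p/2})$, which is of order one at the minimax risk.

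### 3.2. Two Competing Models

The next two examples show what is lost without noise. Both use $m=0$ and the exact penalty $\lambda\|f\|_\mu^2$, with $\lambda>0$.

Let $F=\{f_+,f_-\}$ on $\{0,1\}$, where $f_\pm(0)=0$ and $f_\pm(1)=\pm1$. Let $\mu$ be the point mass at 1. Take $P(1)=1/n$ and noiseless responses. The penalty is the same for both models, so it has no effect.

With probability between $1/4$ and $1/e$, the point 1 is not observed. The prediction at 1 then has a conditional mean that does not depend on $f^*$. Otherwise the prediction is $f^*(1)$. Hence $V_\mu\ge3/16$ for one of the two choices of $f^*$, for every $\lambda$. This is a minimal version of the bimodal tree predictions observed by Hooker and Rosset.

By Theorem 4.2, randomized DAR has risk at most $R$ and variance $O(1/(nR))$ for every $R\ge C/n$.

### 3.3. A Convex Class

Let $F$ consist of the functions on $\{0,1,2,\dots\}$ with $f(0)=0$ and $|f(j)|\le1/j$. Let $Cn^{-2/3}\le R<1/4$ and $d=\lfloor(nR)^{1/3}\rfloor$. Let $\mu$ give mass $1/2$ to the point 1 and spread the rest uniformly on $\{d+1,\dots,2d\}$. If $j$ is observed $n_j$ times, the noise-free fit at $j$ is the sum of the responses there divided by $n_j+\lambda\mu(j)$, clipped to $[-1/j,1/j]$.

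We use two laws, each placing its remaining mass at 0. First take $P(1)=\min(1,\lambda/(2n))$, with $f^*(1)=1$ and no noise. Jensen's inequality gives $E\hat f(1)\le1/2$, so the risk is at least $P(1)/4$. Risk at most $R$ therefore requires $\lambda\le8nR$.

Next take $f^*=0$, $y=\pm2$, and $P(j)=R/d$ for $d<j\le2d$. With probability bounded away from zero, $n_j\asymp d^2$ and the sum of the responses at $j$ has magnitude at least $cd$. Since $\lambda\mu(j)\le Cd^2$, we then have $|\hat f(j)|\ge c/d$. The law of $\hat f(j)$ is symmetric, so $V_\mu\ge c(nR)^{-2/3}$.

On the other hand, $w^2\le\sum_j j^{-2}$ by the Cauchy-Schwarz inequality, and $F$ has a sup-norm $\delta$-net of log-cardinality $O(1/\delta)$. By Theorem 4.2, randomized DAR on this net with $\delta\asymp\sqrt R$ has risk at most $R$ and variance $O(1/(nR))$.

## 4. Added Data Theory

We first bound the variance of randomized DAR, and then show that no estimator can do substantially better.

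### 4.1. Stability from Accuracy

Write $l_i(f)=l(f|x_i,y_i)$. Let $\hat f_{-i}$ be the fit that omits observation $i$ and uses the same augmenting set.

**Theorem 4.1.** *For any class $G$, any bounded loss $l$ and any bounded function $l^0(x,y)$, with $l_i^0=l^0(x_i,y_i)$,*

$$V_\mu(\bar f)\le\frac1{\tau^2}\sum_{i=1}^nE\Big[\big(l_i(\hat f)-l_i^0\big)^2+\big(l_i(\hat f_{-i})-l_i^0\big)^2\Big]+2\gamma.$$

*Proof.* Fix the sample and the $\tilde x_j$. Let $b(f)=N^{-1/2}(f(\tilde x_j))_{j\le N}$, a vector of Euclidean norm at most 1. For $u\in\mathbb R^N$ define

$$\Psi(u)=\sup_{f\in G}\Big\{\langle u,b(f)\rangle-\sum_il_i(f)-\lambda|b(f)-b(m)|^2\Big\}.$$

Expanding the squares in (1) shows that $\hat f$ attains this supremum at $u=\tau g$. Whatever the shape of $G$, the function $\Psi$ is convex and 1-Lipschitz, and $b(\hat f)$ is a subgradient at $\tau g$. Hence $b(\hat f)=\nabla\Psi(\tau g)$ almost surely. Gaussian integration by parts gives

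$$\bar b:=E_g\,b(\hat f)=\tau^{-1}E_g[g\,\Psi(\tau g)].$$

Define $\Psi_{-i}$ and $\bar b_{-i}$ in the same way without observation $i$, and put $\Delta_i=\Psi_{-i}(\tau g)-\Psi(\tau g)$. The coordinates of $g$ are orthonormal and centered, so Bessel's inequality gives

$$|\bar b-\bar b_{-i}|^2=\tau^{-2}\,|E_g[g\Delta_i]|^2\le\tau^{-2}\,\mathrm{var}_g(\Delta_i). \tag{2}$$

Evaluating each criterion at the maximizer of the other shows that $l_i(\hat f)\le\Delta_i\le l_i(\hat f_{-i})$. Therefore

$$\mathrm{var}_g(\Delta_i)\le E_g\Big[\big(l_i(\hat f)-l_i^0\big)^2+\big(l_i(\hat f_{-i})-l_i^0\big)^2\Big]. \tag{3}$$

Now let $h=E_g\hat f$. Let $h'$ be the same function computed from an independent sample with the same $\tilde x_j$. Both are mixtures of members of $G$. By Jensen's inequality and the definition of $\gamma$,

$$V_\mu(\bar f)\le\tfrac12E\|h-h'\|_\mu^2\le\tfrac12E|b(h)-b(h')|^2+2\gamma.$$

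Since $b(h)=\bar b$, the first term on the right is the expected sum of the variances of the coordinates of $\bar b$, given the $\tilde x_j$. The Efron-Stein inequality bounds it by $\sum_iE|\bar b-\bar b_{-i}|^2$. Apply (2) and (3). $\square$

From now on $l$ is squared error. Let $a=\inf_{f\in G}\|f-f^*\|_P$, and define

$$\zeta_f(x,y)=\tfrac14\|f-f^*\|_P^2+\tfrac14(f-f^*)^2(x)-(y-f(x))^2+(y-f^*(x))^2,$$

$$\Gamma=\max_{0\le k\le n}E\sup_{f\in G}\sum_{i\le k}\zeta_f(x_i,y_i).$$

The quantity $\Gamma/n+a^2$ is an offset bound of the kind used for the risk of unregularized least squares (Liang et al., 2015).

**Theorem 4.2.** *Let $T=\Gamma+na^2+4\lambda+\tau w$. Then*

$$\mathrm{Risk}(\bar f)\le\frac{4T}n,\qquad V_\mu(\bar f)\le\frac{588\,T}{\tau^2}+2\gamma.$$

*In particular, if $r\ge\Gamma/n+a^2$ and $W\ge w$ are positive, the choices $\lambda=nr/4$ and $\tau=nr/W$ give*

$$\mathrm{Risk}(\bar f)\le12r,\qquad V_\mu(\bar f)\le\frac{1764\,W^2}{nr}+2\gamma. \tag{4}$$

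*If $G$ is finite, then $\Gamma\le150\log|G|$ and $\gamma\le\{2\log(2|G|^2)/N\}^{1/2}$.*

*Proof.* Consider the fit to $k\le n$ observations. Comparing its criterion with that of a fixed $f\in G$ gives

$$\sum_{i\le k}l_i(\hat f)\le\sum_{i\le k}l_i(f)+4\lambda+\tau\langle g,b(\hat f)-b(f)\rangle.$$

Subtract $\sum_il_i(f^*)$, add $\sum_i\zeta_{\hat f}(x_i,y_i)$, take expectations and optimize over $f$. This yields

$$kE\|\hat f-f^*\|_P^2+E\sum_{i\le k}(\hat f-f^*)^2(x_i)\le4T. \tag{5}$$

The risk bound follows from $k=n$ and Jensen's inequality.

Now apply Theorem 4.1 with $l_i^0=l_i(f^*)$, using $|l_i(f)-l_i(f^*)|\le7|f-f^*|(x_i)$. The fit $\hat f_{-i}$ is independent of $x_i$. So (5), for $k=n$ and $k=n-1$, bounds the sum in Theorem 4.1 by $49(4T+8T)$. The stated tuning gives $T\le3nr$, and hence (4).

Finally, $E\zeta_f=-\frac12\|f-f^*\|_P^2$. Since $|f-f^*|\le3$, we also have $|\zeta_f|\le\frac34\|f-f^*\|_P+\frac{31}4|f-f^*|$. Thus $|\zeta_f|\le26$ and $E\zeta_f^2\le-150\,E\zeta_f$. Lemma A.1 with $\kappa=150$ bounds $\Gamma$. The bound on $\gamma$ is the maximal inequality for $2|G|^2$ centered averages of variables in $[-1,1]$. $\square$

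**Remark 1:** Inequality (2) is a reciprocity relation. An observation can move the averaged predictions at the augmenting points only as much as the pseudo-responses move the loss at that observation. An accurate fit leaves that loss little room to move.

**Remark 2:** Exact optimization is not needed. Suppose each fit is within $\alpha$ of the minimum of (1). Then $E_gb(\hat f)$ is an $\alpha$-subgradient at 0 of $u\mapsto E_g\Psi(u+\tau g)$. This function has a $1/\tau$-Lipschitz gradient, so $E_gb(\hat f)$ is within $\sqrt{2\alpha/\tau}$ of its exact value. The variance bound at most doubles and gains $4\alpha/\tau$, and the risk bound gains $4\alpha/n$.

### 4.2. A Lower Bound for All Estimators

We give a region just enough probability that an accurate estimator must follow the responses there. Few observations fall in it, so following them costs variance.

Let $\mu_0,\dots,\mu_d$ be probability measures carried by disjoint sets $A_0,\dots,A_d$, where $d\ge1$. For $j\ge1$, let $\phi_j$ vanish off $A_j$ and satisfy $t_j:=\|\phi_j\|_{\mu_j}\ge t$. Suppose $f_\theta=f_0+\sum_j\theta_j\phi_j$ is bounded by 1 for all $\theta\in[-1,1]^d$. Given $0<R\le t^2/8$, set

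$$p_j=\frac{8R}{d\,t_j^2},\qquad P=\Big(1-\sum_{j\ge1}p_j\Big)\mu_0+\sum_{j\ge1}p_j\mu_j,\qquad \nu=\frac1d\sum_{j\ge1}\mu_j.$$

Under $\theta$, let $x\sim P$ and let $y\in\{\pm2\}$ have conditional mean $f_\theta(x)$. Let $\Theta_k$ be the set of $\theta$ with at most $k$ coordinates outside $\{\pm1\}$.

**Theorem 4.3.** *Let $1\le k\le d/2+1$ be an integer. Every estimator with risk at most $R$ on $\Theta_k$ satisfies*

$$\sup_{\theta\in\Theta_k}V_\nu(\hat f)\ge\frac{3kt^2}{32\,nR}.$$

*Proof.* Put $\hat\theta_j=t_j^{-2}\int(\hat f-f_0)\phi_j\,d\mu_j$ and $\psi_j(\theta)=E_\theta\hat\theta_j$. The Cauchy-Schwarz inequality gives, on $\Theta_k$,

$$\frac1d\sum_j(\psi_j-\theta_j)^2\le\frac18,\qquad V_\nu(\hat f)\ge\frac{t^2}d\sum_j\mathrm{var}\,\hat\theta_j. \tag{6}$$

The Fisher information for $\theta_j$ is $np_j\int\phi_j^2/(4-f_\theta^2)\,d\mu_j\le8nR/(3d)$. The likelihood is polynomial in $\theta$ and bounded away from zero, so the Cramér-Rao inequality applies. It gives

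$$V_\nu(\hat f)\ge\frac{3t^2}{8nR}\sum_j(\partial_j\psi_j)^2. \tag{7}$$

Define a prior $\pi_k$ on $\Theta_k$ as follows. Choose a uniformly random set $I$ of $k$ coordinates. Make these independent and uniform on $[-1,1]$, and make the others independent random signs.

Let $e_j^2=E_{\pi_{k-1}}[(\psi_j-\theta_j)^2\,|\,j\notin I]$. Since $\pi_{k-1}(j\notin I)\ge1/2$, (6) gives $d^{-1}\sum_je_j^2\le1/4$.

The coordinates other than $j$ have the same law under $\pi_k$ given $j\in I$ as under $\pi_{k-1}$ given $j\notin I$. Integrating over $\theta_j$ therefore gives

$$E_{\pi_k}[\partial_j\psi_j\,|\,j\in I]=E_{\pi_{k-1}}[\theta_j\psi_j\,|\,j\notin I]\ge1-e_j.$$

By Jensen's inequality,

$$E_{\pi_k}\sum_j(\partial_j\psi_j)^2\ge\frac kd\sum_j(1-e_j)_+^2\ge\frac k4.$$

Averaging (7) over $\pi_k$ completes the proof. $\square$

*Proof of Proposition 3.1.* The sup-norm entropy of $F$ at scale $t$ is $O(t^{-p})$ (Kolmogorov and Tikhomirov, 1959). Let $G$ be a minimal $\delta$-net with $\delta^2=R/24$. Then $\Gamma/n+a^2\le C\delta^{-p}/n+\delta^2\le R/12$. Dudley's entropy integral gives

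$$w\le C\delta^{1-p/2}+C\int_\delta^1t^{-p/2}dt\le C\max(1,\delta^{1-p/2}).$$

The upper bound is (4), with $r=R/12$ and $N$ large.

For the lower bound, split $[0,1]^D$ into $q^D$ equal cubes $A_0,\dots,A_d$, where $q\ge2$. Let $\mu_j$ be uniform on $A_j$, and let $f_0=0$. Let $\phi_j$ be a smooth bump in $A_j$ of height $cq^{-\beta}$. Then $f_\theta\in F$, $t\asymp q^{-\beta}$ and $\mu\ge\nu/2$. Theorem 4.3 with $k=\lfloor d/2\rfloor+1$ gives $\sup V_\mu\ge cq^{D-2\beta}/(nR)$ whenever $t^2\ge8R$. Take $q=2$ if $p<2$, and $q\asymp R^{-1/(2\beta)}$ if $p>2$. $\square$

### 4.3. Arbitrary Classes

Our main result needs no convexity, smoothness or Donsker condition. For its upper bound, $G$ is a finite cover of $F$ on a random subsample of the observed features, and the fits are also averaged over this subsample.

**Theorem 4.4.** *There are absolute constants $c,C$ for which the following holds. In (a) and (b), let $\delta\in(0,1]$ satisfy*

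$$n\delta^2\ge C\,(1+\mathrm{fat}(c\delta))\log^2n. \tag{8}$$

*(a) For every $F$ and every $\mu$, randomized DAR over these covers satisfies, throughout $\mathcal P(\delta)$,*

$$\mathrm{Risk}(\bar f)\le C\delta^2,\qquad V_\mu(\bar f)\le C\,\frac{S(c\delta)\log^3n}{n\delta^2}.$$

*(b) Let $F$ be nondegenerate, $K\ge1$ and $8K\delta^2\le t_0^2$. There is a $\mu$ such that every estimator with risk at most $K\delta^2$ on $\mathcal P(\delta)$ has*

$$\sup_{\mathcal P(\delta)}V_\mu(\hat f)\ge c'\,\frac{S(6\sqrt K\,\delta)}{n\delta^2\log^2n},$$

*where $c'>0$ depends only on $K$ and $t_0$.*

*(c) Let $F$ be convex, $0<R\le t^2/8$ and $2\le\mathrm{fat}(t)<\infty$. There is a $\mu$ such that every estimator with risk at most $R$ on $\mathcal P(0)$ has*

$$\sup_{\mathcal P(0)}V_\mu(\hat f)\ge\frac{3\,t^2\,\mathrm{fat}(t)}{64\,nR}.$$

The proof is given in Appendices A and B.

**Remark 3:** Suppose $F$ is nondegenerate and $\mathrm{fat}(t)\asymp t^{-p}$ as $t\to0$. Up to logarithms, (8) then allows every risk down to the usual rate $n^{-2/(2+p)}$, where the optimal variance is $n^{-\min(p,2)/(2+p)}$. For $p\ge2$, the variance under an arbitrary $\mu$ can thus be as small as the risk under $P$.

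**Remark 4:** Parametric classes behave differently. If a convex class shatters $d\ge2$ points at a fixed scale, (c) shows that risk $O(d/n)$ forces variance of order one. Stable extrapolation costs a parametric class its optimal rate, while a Hölder class keeps its rate.

### 4.4. Unknown Prediction Points

Hooker and Rosset reported little empirical difference between DAR and transductive methods, which know where predictions will be made. In the worst case, such knowledge is indeed worth only logarithmic factors.

**Theorem 4.5.** *Under (8), there is an estimator, not depending on $\mu$, whose risk is at most $C\delta^2\log^2n$ on $\mathcal P(\delta)$ and which satisfies*

$$\sup_x\,\mathrm{var}\,\hat f(x)\le C\,\frac{S(c\delta)\log^4n}{n\delta^2}$$

*under every law of the observations.*

The proof is given in Appendix C. The estimator is not of the form (1), but it also regularizes predictions directly. It works from coarse to fine resolution, confining each prediction to an interval around the previous one.

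## 5. Conclusion

We have found the tradeoff between accuracy and extrapolation variance for general bounded regression classes, and shown that data augmentation attains it up to logarithmic factors. The practical consequence is to keep the noise in the pseudo-responses, calibrate it by a Gaussian width, and average the fits.

Several questions remain. The logarithmic factors are probably not sharp, and the general lower bound concerns a least favorable $\mu$ rather than each given $\mu$. Theorem 4.2 needs only a weighted least squares solver, but the covers in Theorems 4.4 and 4.5 can be exponentially large. Greedy procedures such as CART are covered only to the extent that they approximately minimize (1).

## Appendix A: Proof of Theorem 4.4(a)

Write $L=\log n$. A *$t$-cover* on a set of points is a subset of $F$ that approximates each $f\in F$ to within $t$ at all of those points. We use two published bounds, with absolute constants $c\le1\le C_0$.

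- For $n^{-1/2}\le t\le1$, any set of at most $n$ points has a $t$-cover of log-cardinality at most $H(t):=C_0(1+\mathrm{fat}(ct))L^2$ (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8).
- For $0<t<1$ and any probability measure, the $L^2$ covering number of $F$ at scale $t$ has logarithm at most $C_0\,\mathrm{fat}(ct)\log(2/t)$ (Mendelson and Vershynin, 2003, Theorem 1).

Let $\mathcal T=\{\delta,2\delta,4\delta,\dots\}\cap(0,1]$. When the constant in (8) is large enough,

$$|\mathcal T|\le CL,\qquad H(\delta)\le n\delta^2/12,\qquad t^2H(t)\le CS(c\delta)L^2\quad(t\in\mathcal T). \tag{9}$$

*The estimator.* As in Rakhlin et al. (2017), we build covers and fit on different parts of the sample. Split it into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and put

$$M=\Big\lceil\delta^{-2}\sum_{t\in\mathcal T}t^2H(t)\Big\rceil.$$

By (9), $M\le3H(\delta)/\delta^2\le n/4$ and $M\le CS(c\delta)L^3/\delta^2$.

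For each set $I$ of $M$ indices in the first part, choose a minimal $\delta$-cover $G_I$ on $\{x_i:i\in I\}$, by a rule that ignores their order. Let $\bar f_I$ be randomized DAR over $G_I$, fitted to the second part with

$$N=n^3,\qquad\lambda=n\delta^2,\qquad\tau=n\delta^2/W,$$

where $W$ is defined next. Let $\bar f$ be the average of $\bar f_I$ over $I$.

*The width.* In Dudley's integral for the empirical measure of the $\tilde x_j$, use $\log|G_I|\le H(\delta)$ below scale $\delta$ and the Mendelson-Vershynin bound above it. For every possible $G_I$,

$$w\le C\delta\sqrt{H(\delta)}+C\int_\delta^1\sqrt{\mathrm{fat}(ct)\log(2/t)}\,dt\le C\sqrt{S(c\delta)L^3}=:W.$$

*The approximation error.* Fix $f^\circ\in F$ with $\|f^\circ-f^*\|_P\le2\delta$. Let $u\in G_I$ be within $\delta$ of $f^\circ$ on the subsample. Lemma A.2 applies at every $t\in\mathcal T$, so

$$E\|u-f^\circ\|_P^2\le9\delta^2+\sum_{t\in\mathcal T}36t^2\,E\,P(|u-f^\circ|>3t)\le9\delta^2+\frac CM\sum_{t\in\mathcal T}t^2H(t)\le C\delta^2.$$

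Hence $Ea^2\le C\delta^2$ for the class $G_I$.

*Risk and variance.* Apply Theorem 4.2 conditionally on the first part. We have $\Gamma\le150H(\delta)$, so $ET\le Cn\delta^2$. Also $\gamma\le C/n$. Risk and variance are convex in the estimator, so

$$\mathrm{Risk}(\bar f)\le C\delta^2,\qquad E\int\mathrm{var}\big(\bar f(x)\,|\,\text{first part}\big)\,d\mu(x)\le\frac{CW^2}{n\delta^2}+\frac Cn.$$

The conditional mean $E[\bar f(x)\,|\,\text{first part}]$ is a U-statistic of order $M$ with kernel bounded by 1. Its variance is at most $M/\lfloor n/2\rfloor$ (Hoeffding, 1948). Adding the two variance terms proves (a). $\square$

The two lemmas used above are standard, and we include their proofs.

**Lemma A.1.** *Let $\zeta_1,\dots,\zeta_q$ be bounded functions of an observation with $\zeta_j\le\kappa$, where $\kappa>0$. Then*

$$E\max_j\sum_{i\le k}\zeta_j(x_i,y_i)\le\kappa\log q+k\max_j\big(E\zeta_j+E\zeta_j^2/\kappa\big).$$

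*Proof.* Since $e^z\le1+z+z^2$ for $z\le1$, we have $Ee^{\zeta_j/\kappa}\le\exp(E\zeta_j/\kappa+E\zeta_j^2/\kappa^2)$. By Jensen's inequality and independence, the left side is at most $\kappa\log\sum_j(Ee^{\zeta_j/\kappa})^k$. $\square$

**Lemma A.2.** *Fix $f^\circ\in F$, $t\in[n^{-1/2},1]$ and $M\le n/2$. Draw $M$ points from $P$. Let $Z$ be the supremum of $P(|f-f^\circ|>3t)$ over the $f\in F$ that are within $t$ of $f^\circ$ at these points. Then $EZ\le CH(t)/M$.*

*Proof.* Let $\varepsilon\ge8/M$, and draw $M$ further points. If $Z>\varepsilon$, take an $f$ that witnesses this. By Chebyshev's inequality, with conditional probability at least $1/2$, we have $|f-f^\circ|>3t$ at $M\varepsilon/2$ or more of the new points.

In that case, a $t$-cover on all $2M$ points has a member $u$ for which $\{|u-f^\circ|>2t\}$ contains no old point and at least $M\varepsilon/2$ new points. Fix the cover, and swap the $i$th old and new points independently with probability $1/2$. For each $u$, this event has probability at most $2^{-M\varepsilon/2}$. Hence $\Pr(Z>\varepsilon)\le2e^{H(t)}2^{-M\varepsilon/2}$. Integrating over $\varepsilon$ gives the result. $\square$

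## Appendix B: Proof of Theorem 4.4(b) and (c)

We apply Theorem 4.3 with point masses $\mu_j$, taking $\mu=\nu$.

*Part (c).* Take $d+1=\mathrm{fat}(t)$ shattered points, with levels $r_j$. Shattering gives $\max_f\sum_ju_j(f(x_j)-r_j)\ge t\sum_j|u_j|$ for every vector $u$, where $f$ ranges over the shattering functions. By separation, their convex hull, restricted to these points, contains the cube $\prod_j[r_j-t,r_j+t]$.

Use one point as $A_0$. Let $f_0$ be the center of the cube, and let $\phi_j$ be $t$ times the indicator of the $j$th remaining point. Theorem 4.3 with $k=\lfloor d/2\rfloor+1\ge(d+1)/2$ gives the claim.

*Part (b).* Put $R=K\delta^2$ and $\Lambda=\log_2(32n^2)$. Theorem 4.3 with $d=k=1$, applied to the square in the definition of nondegeneracy, gives the lower bound $3t_0^2/(32Kn\delta^2)$. This suffices if $S(6\sqrt K\delta)\le1+128K\Lambda^2$.

Otherwise, choose $t\in[6\sqrt K\delta,1]$ such that $d_0=\mathrm{fat}(t)$ satisfies

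$$t^2d_0\ge S(6\sqrt K\delta)/3,\qquad d_0\ge64K\Lambda^2.$$

By (8), $d_0\le n$. Round the values of the $2^{d_0}$ shattering functions to a grid in $[-1,1]$ with $q\le4/\delta\le4\sqrt n$ levels, with error at most $\delta/2$. Any two of the rounded vectors differ by at least $t$ in some coordinate. By Lemma B.1 below, they realize a box of dimension $d+1$, where

$$d\ge d_0/\Lambda^2-2\ge d_0/(2\Lambda^2)\ge32K.$$

Use one point of the box as $A_0$, with $f_0$ equal to one of its two levels. At each other point, let $f_0\pm\phi_j$ be the two levels. Then $t_j\ge t/2$ and $R\le(t/2)^2/8$. Set $k=\lfloor d/(32K)\rfloor\ge d/(64K)$.

For $\theta\in\Theta_k$, the squared $L^2(P)$ distance from $f_\theta$ to the nearest vertex of the box is at most $8Rk/d\le\delta^2/4$. Each vertex is within $\delta/2$ of $F$. So all these laws belong to $\mathcal P(\delta)$, and Theorem 4.3 gives

$$\sup_{\mathcal P(\delta)}V_\nu(\hat f)\ge\frac{3k(t/2)^2}{32Kn\delta^2}\ge\frac{c\,t^2d_0}{K^2\Lambda^2n\delta^2}.\qquad\square$$

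A *box* consists of a set of coordinates and, for each of them, two grid levels at least $t$ apart. Its dimension is the number of coordinates. A family of vectors *realizes* the box if every choice of one level per coordinate is matched exactly by a member. The next proof adapts the counting argument of Alon et al. (1997).

**Lemma B.1.** *Consider $2^{d_0}$ vectors with $d_0$ coordinates and $q$ levels, any two of which differ by at least $t$ in some coordinate. They realize a box of dimension at least $d_0/\log_2^2(2d_0q^2)-1$.*

*Proof.* Let $z=2d_0q^2$. We show by induction that a subfamily with at least $z^k$ members realizes at least $2^k$ boxes. For $k=0$, take the empty box.

For $k\ge1$, form $z^k/2$ disjoint pairs. Label each pair by a coordinate and two levels that separate it. There are at most $d_0q^2$ labels, so at least $z^{k-1}$ pairs share a label. Splitting these pairs by level gives two subfamilies of size at least $z^{k-1}$, each constant in that coordinate.

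Every box realized by either subfamily is realized by their union. Every box realized by both yields a further box, by adding the labeled coordinate. So the union realizes at least $2^{k-1}+2^{k-1}$ boxes, completing the induction.

There are at most $z^j$ boxes of dimension at most $j$. Taking $k=\lfloor d_0/\log_2z\rfloor$ gives the result. $\square$

## Appendix C: Proof of Theorem 4.5

We keep the notation of Appendix A. For the risk analysis, fix $f^\circ\in F$ with $\|f^\circ-f^*\|_P\le2\delta$.

*One resolution.* For $t\in\mathcal T$, let $M_t=\lceil H(t)/\delta^2\rceil\le n/2$. From a block of $2M_t$ observations we construct $\hat u\in F$ with

$$E\,P(|\hat u-f^\circ|>14t)\le C\delta^2/t^2. \tag{10}$$

Like Amortila et al. (2024), we compare two candidates only where they disagree substantially. Let $G$ be a minimal $t$-cover on the first $M_t$ features, and let $\hat P$ denote the average over the other $M_t$ observations. For $u,v\in G$, put

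$$\sigma_{uv}=\mathrm{sign}(v-u)\,1\{|v-u|>11t\},\qquad Q(u)=\max_{v\in G}\hat P\big[\sigma_{uv}(y-u)-5t|\sigma_{uv}|\big].$$

Let $\hat u$ minimize $Q$ over $G$.

Let $u^\circ\in G$ be within $t$ of $f^\circ$ on the first $M_t$ features. Set $\xi=\int(|f^*-u^\circ|-4t)_+\,dP$. Since $(z-t)_+\le z^2/(4t)$, we have $\xi\le\delta^2/t+2P(|u^\circ-f^\circ|>3t)$. Lemma A.2 then gives $E\xi\le C\delta^2/t$.

Condition on the first $M_t$ observations. Each summand in $Q(u^\circ)$ has absolute value at most $8|\sigma|$ and mean at most $\xi-tP|\sigma|$, where $\sigma=\sigma_{u^\circ v}$. Lemma A.1 with $\kappa=64/t$ gives

$$EQ(u^\circ)\le E\xi+\frac{64H(t)}{tM_t}\le\frac{C\delta^2}t.$$

Now take $\sigma=\sigma_{\hat uu^\circ}=-\sigma_{u^\circ\hat u}$. Then

$$2Q(u^\circ)\ge Q(\hat u)+Q(u^\circ)\ge\hat P\big[|\sigma|(|u^\circ-\hat u|-10t)\big]\ge t\,\hat P|\sigma|.$$

Lemma A.1 with $\kappa=4$, applied to the functions $P|\sigma_{u^\circ v}|-2|\sigma_{u^\circ v}|$, gives

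$$E\,P|\sigma|\le2E\,\hat P|\sigma|+4H(t)/M_t\le C\delta^2/t^2.$$

Together with Lemma A.2 for $u^\circ$, this proves (10).

*Combining resolutions.* Go through $t\in\mathcal T$ in decreasing order, starting from $h_{2t}=0$ for the largest $t$. At scale $t$, form $B_t=\lfloor n/(2M_t)\rfloor$ disjoint blocks of the sample and compute $\hat u$ on each. Clip each $\hat u(x)$ to the interval $[h_{2t}(x)-28t,\ h_{2t}(x)+28t]$, and let $h_t(x)$ be the average of the clipped values. The estimator is $\hat f=h_\delta$.

*Risk.* Put $e_t=(|h_t-f^\circ|-14t)_+$. The distance from $f^\circ(x)$ to the clipping interval is $e_{2t}(x)$, which is zero at the first step. A clipped value is therefore within $e_{2t}+\min(|\hat u-f^\circ|,56t)$ of $f^\circ$. Hence

$$e_t\le e_{2t}+\frac{42t}{B_t}\sum_{\text{blocks}}1\{|\hat u-f^\circ|>14t\}.$$

By (10) and Minkowski's inequality, each step increases $(E\|e_t\|_P^2)^{1/2}$ by at most $C\delta$. So $\mathrm{Risk}(\hat f)^{1/2}\le16\delta+C\delta|\mathcal T|\le C\delta L$.

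*Variance.* Fix $x$ and any law of the observations. Write $h_t(x)=\Phi(h_{2t}(x))$, where $\Phi(z)$ is the average of the block predictions clipped to $[z-28t,z+28t]$. The random function $\Phi$ is 1-Lipschitz. At the fixed point $z=Eh_{2t}(x)$, it is an average of $B_t$ independent variables, each within $28t$ of $z$. Therefore

$$\mathrm{sd}\,h_t(x)\le\mathrm{sd}\,h_{2t}(x)+28t/\sqrt{B_t}.$$

Since $B_t\ge n\delta^2/(8H(t))$, summing over $t$ and using (9) gives

$$\mathrm{sd}\,\hat f(x)\le\frac C{\sqrt n\,\delta}\sum_{t\in\mathcal T}t\sqrt{H(t)}\le\frac{CL^2\sqrt{S(c\delta)}}{\sqrt n\,\delta}.\qquad\square$$
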